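\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\be}{\mathbf e_1}
\newcommand{\bn}{\mathbf n}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\wsto}{\stackrel{\ast}{\rightharpoonup}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Branched trusses in topology optimization]{Branched trusses as limits of filtered/phase-field topology optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We identify the $\Gamma$-limit of the combined filtered/phase-field method for compliance minimization as the design domain becomes large compared with the thickness of the members. The limit is a nonconvex truss problem. Stresses concentrate on rectifiable curves, and a bar carrying a small force $\theta$ has a cost of order $|\theta|^a$ per unit length. In dimension $d\in\{2,3\}$ and for the SIMP exponent $q\ge2$, one has $a=2/(q+1)$ for the pure filter and $a=(d+1)/(d+q)$ as soon as a phase field is present. In three dimensions, a surface traction can be carried at bounded rescaled cost if and only if $q<3$ in the first case and $q<5$ in the second.
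\end{abstract}

\maketitle

\section{Introduction}

When little material is available, computed minimizers of the elastic compliance often look like trusses, and the number of their members is decided by the regularization. This paper derives the truss problem behind this observation.

Let $d\in\{2,3\}$ and $n=d-1$. A \emph{design} is a compactly supported measurable function $\phi:\R^d\to[0,1]$. In the combined \emph{filtered/phase-field} (F/PF) method of Auricchio, Marino, Mazari, and Stefanelli \cite{AMMS}, the stiffness depends on the density
\[
\rho=\alpha\phi+(1-\alpha)\,k*\phi,\qquad \alpha\in[0,1],
\]
and the design is charged the cost $\alpha P_\gamma(\phi)$, where
\[
P_\gamma(\phi)=\eta\int\Big(\frac\gamma2|\nabla\phi|^2+\frac1\gamma\phi^2(1-\phi)^2\Big)dx,\qquad \gamma,\eta>0.
\]
The kernel $k\ge0$ is bounded and radial, has unit integral, and vanishes outside the ball of radius $r_f$. The case $\alpha=0$, in which the term $\alpha P_\gamma$ is absent, is the filtered (F) method \cite{Bourdin,BT}. The case $\alpha=1$ is the phase-field (PF) method \cite{BC}. We use the SIMP law $\rho^q\bC_1$ with $q\ge2$, the usual value being $q=3$. The tensor $\bC_1$ is isotropic and positive definite. We write $|\sigma|_*^2=\bC_1^{-1}\sigma:\sigma$, so that $E=|\be\otimes\be|_*^{-2}$ is Young's modulus.

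The design domain $\Omega$ is bounded and open, and the body is clamped on a nonempty closed set $D$. We assume that
\[
t\overline\Omega\subset\Omega,\qquad tD\subset\operatorname{int}D\qquad\text{for all }t\in[0,1).
\]
For a cantilever, $\Omega$ is a box and $D$ is a half-space covering one of its ends. The load is
\[
f=\sum_{i=1}^N f_i\,\delta_{x_i}+g\,\cH^n\res\Gamma_{\rm N},
\]
where $x_i\in\Omega\setminus D$, the set $\Gamma_{\rm N}\subset\Omega\setminus D$ is a compact subset of a $C^1$ hypersurface, and $g$ is bounded.

We keep the forces and all parameters of the method fixed, and enlarge the geometry by a factor $L\to\infty$. Let $\omega_{x,s}$ be the uniform probability density on the ball $B(x,s)$, put $\omega_x=\omega_{x,1}$, and define
\begin{align*}
f_L&=\sum_i f_i\,\omega_{Lx_i}+L^{-n}g(\cdot/L)\,\cH^n\res L\Gamma_{\rm N},\\
\Phi_L&=\Big\{\text{designs }\phi:\ \phi=0\text{ outside }L\overline\Omega,\ \int\phi\,dx=VL\Big\},
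\end{align*}
with $V>0$ given. In terms of symmetric stress fields, the compliance is
\[
C_L(\phi)=\min\Big\{\int\frac{|\sigma|_*^2}{\delta_L1_{L\Omega}+\rho^q}\,dx:\ -\dv\sigma=f_L\text{ in }\R^d\setminus LD\Big\},
\]
with the convention $0/0=0$. The Ersatz stiffness satisfies $0\le\delta_L=o(L^{-nq})$. This means that the density $\delta_L^{1/q}$ it represents is negligible compared with the volume fraction. We study the problem
\begin{equation}\label{eq:P}
\boxed{\ \min_{\phi\in\Phi_L}\ \frac1L\big(C_L(\phi)+\alpha P_\gamma(\phi)\big).\ }
\end{equation}
Seen on $\Omega$, the member thickness, the filter radius, and the interface width are all of order $1/L$. Unlike in \cite{AMMS}, there is no self-weight, the loads act inside $\Omega$, and designs are extended by zero, as in the padding technique of \cite{CA}. Minimizers exist for large $L$ by the argument of \cite{AMMS}: along a minimizing sequence $\rho$ is precompact in $L^1$, and by duality $C_L$ is a supremum of $L^1$-continuous functionals of $\rho$.

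Without regularization, the limit of vanishing volume is well understood. Theories of Michell type \cite{Michell,BGS} were derived by Olbermann \cite{Olb} and by Babadjian, Iurlano, and Rindler \cite{BIR}, see also \cite{AIR}. Gennaioli and Rindler \cite{GR} proved Bouchitt\'e's vanishing mass conjecture, and Arroyo-Rabasa \cite{AR} obtained the full $\Gamma$-limit. That limit is convex, admits diffuse stresses, and uses plates in three dimensions. Numerical evidence attributes the appearance of trusses to the imposed length scale \cite{SAA}. For perimeter penalization, energy scaling laws are given in \cite{KW,PW}. To our knowledge, no truss limit retaining the cost of the regularization has been derived.

The limit found here is an elastic counterpart of branched transport \cite{Xia,BCM}. In that setting, the closest results are the elliptic approximations of \cite{OS,MP} and the derivation from the Ginzburg--Landau model in \cite{CGOS}. A flux remains divergence free when it is pushed forward by a deformation, but there is no such operation for symmetric stresses, since moments have to be balanced too. Our substitute is to split the traction on a cut into pieces whose size is adapted to their strength (Lemma \ref{lem:slice}), and to carry each piece away by a rigid frame (Lemma \ref{lem:frame}).

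We start from the energy of a single bar (Theorem \ref{thm:bar}). Including its volume, a bar with axial force $\theta$ has a cost per unit length comparable to
\begin{equation}\label{eq:w}
w(\theta)=\max\{|\theta|^a,|\theta|\},\qquad
a=\begin{cases}2/(q+1)&\text{if }\alpha=0,\\ (d+1)/(d+q)&\text{if }\alpha>0.\end{cases}
\end{equation}
For $\alpha>0$ the comparison is uniform over all filters, whereas for $\alpha=0$ weak bars become arbitrarily expensive as $r_f$ grows. This is a quantitative counterpart of the robustness with respect to $r_f$ observed in \cite{AMMS}.

Next, we prove that \eqref{eq:P} $\Gamma$-converges, under point loads, to a functional on one-dimensional rectifiable stresses (Theorem \ref{thm:gamma}). Neither plates nor Michell continua survive in the limit. The minimal values converge to the infimum of the bar energy over finite trusses (Corollary \ref{cor}). Whether a finite truss attains this infimum is left open.

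Finally, we treat surface tractions (Theorem \ref{thm:traction}). In three dimensions the limit is finite exactly for $q<3$ in the F method, and exactly for $q<5$ in the F/PF and PF methods. The standard exponent $q=3$ therefore separates the pure filter from the combined method.

\section{Energy of a bar}

This section is devoted to the energy density of the limit problem. A \emph{structure} is a pair $(\phi,\sigma)$ of a design and a symmetric $L^2$ field. It \emph{carries} the load $b$ if $-\dv\sigma=b$ in $\R^d$. A load is \emph{balanced} if it vanishes on infinitesimal rigid motions. We set
\[
\cF(\phi,\sigma)=\int\frac{|\sigma|_*^2}{\rho^q}\,dx+\alpha P_\gamma(\phi),\qquad
\cF^+(\phi,\sigma)=\cF(\phi,\sigma)+\int\phi\,dx .
\]
Let $Q_\ell(x)$ be the closed cube of side $\ell$ centered at $x$, and $Q_\ell=Q_\ell(0)$. For $\theta\in\R$, $m\ge0$, and $\kappa>0$ define
\begin{align*}
\Psi_\kappa(\theta,m)=\liminf_{\ell\to\infty}\frac1\ell\inf\Big\{\cF(\phi,\sigma):\ &-\dv\sigma=\theta\be(\omega_{\ell\be/2}-\omega_{-\ell\be/2}),\\
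&\supp\sigma\subset Q_{(1+\kappa)\ell},\ \int\phi\,dx\le(m+\kappa)\ell\Big\},
\end{align*}
and
\[
\Psi(\theta,m)=\sup_{\kappa>0}\Psi_\kappa(\theta,m),\qquad
\psi(\theta)=\inf_{m\ge0}\big(\Psi(\theta,m)+m\big).
\]
Thus $\Psi(\theta,m)$ is the energy per unit length needed to transmit the force $\theta$ with the volume $m$ per unit length. Clearly $\Psi(0,m)=0$.

\begin{theorem}[Bar energy]\label{thm:bar}
The function $\Psi$ is lower semicontinuous, and finite for $m>0$. There is a constant $C$ such that, for all $\theta,\theta'\in\R$, $m\ge0$, and $t\in(0,1)$,
\begin{gather}
w(\theta)/C\le\psi(\theta)\le Cw(\theta),\label{eq:law}\\
\Psi\big(\theta+\theta',m+Cw(\theta')\big)^{1/2}\le\Psi(\theta,m)^{1/2}+\big(Cw(\theta')\big)^{1/2},\label{eq:pert}\\
\Psi(\theta,tm)\le t^{-q}\Psi(\theta,m)+C(1-t)m.\label{eq:thin}
\end{gather}
Moreover, $\psi(\theta)/|\theta|\to2/\sqrt E$ as $|\theta|\to\infty$. If $\alpha>0$, then $C$ does not depend on $k$. If $\alpha=0$ and $k=r_f^{-d}k_1(\cdot/r_f)$, then $\psi(\theta)$ is comparable to $r_f^{n(1-a)}|\theta|^a+|\theta|$, uniformly in $r_f$.
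\end{theorem}

The proof rests on three elementary constructions and a slicing lemma, all of which will be used again later. Note that $w$ is subadditive.

\smallskip\noindent\emph{Gluing.} Two structures are glued by forming $(\max\{\phi_1,\phi_2\},\sigma_1+\sigma_2)$. The new density dominates both old ones, and $P_\gamma(\max\{\phi_1,\phi_2\})\le P_\gamma(\phi_1)+P_\gamma(\phi_2)$. The triangle inequality gives
\begin{equation}\label{eq:glue}
\cF^{1/2}\le\cF_1^{1/2}+\cF_2^{1/2},
\end{equation}
and $\cF\le\cF_1+\cF_2$ if the stresses have disjoint supports. Since the double well is Lipschitz on $[0,1]$, we also have
\begin{equation}\label{eq:scale}
\cF(t\phi,\sigma)\le t^{-q}\cF(\phi,\sigma)+C(1-t)\int\phi\,dx\qquad\text{for }t\in(0,1).
\end{equation}

\noindent\emph{Joints.} Let $B$ be a ball and $b$ a balanced load with $|\langle b,u\rangle|\le M\|u\|_{H^1(B)}$. By Korn's inequality and the Riesz theorem, $b=-\dv\sigma$ with $\sigma$ supported in $\overline B$ and $\|\sigma\|_{L^2}\le C_BM$. Taking $\phi=1$ on the $r_f$-neighborhood of $B$, we carry $b$ with $\cF^+\le C_B(1+M^2)$. We call this structure a joint.

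\smallskip\noindent\emph{Standard bars.} With $\theta>0$ we associate a radius $s=s(\theta)$ and an amplitude $A=A(\theta)$ by
\[
(s,A)=\begin{cases}
(\theta^{1/(d+q)},\,\theta^{2/(d+q)})&\text{if }\theta\le1,\ \alpha>0,\\
(1,\,\theta^a)&\text{if }\theta\le1,\ \alpha=0,\\
(\theta^{1/n},\,1)&\text{if }\theta\ge1.
\end{cases}
\]
In all cases,
\begin{equation}\label{eq:As}
As^n=\frac{\theta^2}{A^qs^n}=w(\theta),\qquad A\le s^2,\qquad A^2\le w(\theta),\qquad\theta s^{-1/2}\le w(\theta).
\end{equation}
Let $r_0=1$ if $\alpha>0$ and $r_0=\max\{1,r_f\}$ if $\alpha=0$. Let $T$ be the $3s$-neighborhood of a bounded number of segments of length at most $2h$, where $h\ge s$. The design
\[
\phi_T=A\min\big\{1,\big(2-\dist(\cdot,T)/(r_0s)\big)_+\big\}
\]
has density at least $\alpha A$ on $T$ if $\alpha>0$, and density $A$ on $T$ if $\alpha=0$. By \eqref{eq:As},
\begin{equation}\label{eq:coat}
\int\big(\phi_T+|\nabla\phi_T|^2\big)dx\le Cw(\theta)h .
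\end{equation}
Given a segment $[x,y]$ with unit tangent $\tau$ and a force $\theta\ne0$, take $s=s(|\theta|)$ and combine $\phi_T$ with the stress $\theta\,\tau\otimes\tau\,(\omega_{0,s}*\cH^1\res[x,y])$. Two joints replace $\omega_{x,s},\omega_{y,s}$ by $\omega_x,\omega_y$. The resulting standard bar carries $\theta\tau(\omega_y-\omega_x)$, and
\begin{equation}\label{eq:std}
\cF^+\le Cw(\theta)|x-y|+C_\theta .
\end{equation}
For $\alpha>0$ the first constant is independent of $k$.

\smallskip
For lower bounds we use the density
\[
e=\frac{|\sigma|^2}{\rho^q}+\begin{cases}\rho+|\nabla\rho|^2&\text{if }\alpha>0,\\ \sup_{B(\cdot,2)}\rho&\text{if }\alpha=0.\end{cases}
\]
It satisfies $|\sigma|\le e$ and $\int e\,dx\le C\cF^+$. For $\alpha>0$ this constant is independent of $k$, because $\|\nabla\rho\|_{L^2}\le\|\nabla\phi\|_{L^2}$. We also write
\[
\|u\|_{x,s}^2=s^{-d}\int_{B(x,3s)}\big(|u|^2+s^2|\nabla u|^2\big)dy .
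\]

\begin{lemma}[Slicing]\label{lem:slice}
Let $\cF^+(\phi,\sigma)<\infty$. On almost every hyperplane $H$ orthogonal to a coordinate axis there are disjoint dyadic $n$-cubes $I$ and numbers $\theta_I>0$ with the following properties. The side of $I$ is $s_I=\min\{s(\theta_I),1\}$, the stress vanishes $\cH^n$-a.e.\ on $H\setminus\bigcup I$, and
\[
w(\theta_I)\le\int_Ie\,d\cH^n,\qquad\int_I|\sigma|\,|u|\,d\cH^n\le C\theta_I\|u\|_{x,s_I}
\]
for all $x\in I$ and all smooth $u$. For $\alpha>0$ the constant is independent of $k$.
\end{lemma}

\begin{proof}
Write $e_I=\int_Ie\,d\cH^n$ and denote averages over $I$ by $\langle\cdot\rangle_I$. Since $d\le3$, the trace inequality gives $\langle|u|^4\rangle_I^{1/4}\le C\|u\|_{x,s_I}$. For the second estimate it therefore suffices to show
\begin{equation}\label{eq:43}
s_I^n\langle|\sigma|^{4/3}\rangle_I^{3/4}\le C\theta_I .
\end{equation}

\emph{Case $\alpha=0$:} Take all unit cubes with $e_I>0$ and define $\theta_I$ by $w(\theta_I)=e_I$. On $I$ we have $\rho\le\min\{1,e_I\}$. Hence $\|\sigma\|_{L^2(I)}\le e_I^{1/2}\min\{1,e_I\}^{q/2}\le\theta_I$.

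\emph{Case $\alpha>0$:} For almost every $H$ we have $\rho|_H\in H^1(H)$. Take the maximal dyadic cubes of side $s\le1$ with $e_I\ge s^{n+2}$. By Lebesgue's theorem they cover almost every point where $e>0$. If $s=1$, put $\theta_I=e_I\ge1$, so that $\|\sigma\|_{L^2(I)}\le e_I^{1/2}\le\theta_I$. If $s<1$, put $\theta_I=s^{d+q}$, so that $w(\theta_I)=s^{n+2}\le e_I$. Maximality gives $\langle e\rangle_I\le Cs^2$. As $n\le2$, the Sobolev--Poincar\'e inequality yields
\[
\langle\rho^{2q}\rangle_I^{1/(2q)}\le C\big(\langle\rho\rangle_I+s\langle|\nabla\rho|^2\rangle_I^{1/2}\big)\le Cs^2 .
\]
By H\"older's inequality, $\langle|\sigma|^{4/3}\rangle_I^{3/4}\le\langle|\sigma|^2/\rho^q\rangle_I^{1/2}\langle\rho^{2q}\rangle_I^{1/4}\le Cs^{1+q}$, which is \eqref{eq:43}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bar}]
Let $(\theta_j,m_j)\to(\theta,m)$ with $\theta\neq0$. Multiplying stresses by $\theta/\theta_j$, we get $\Psi_\kappa(\theta_j,m_j)\ge\min\{1,\theta_j^2/\theta^2\}\Psi_{2\kappa}(\theta,m)$ for large $j$. This proves lower semicontinuity, which is trivial at $\theta=0$.

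Gluing a standard bar with force $\theta'$ to a competitor for $\Psi_\kappa(\theta,m)$ gives \eqref{eq:pert}, and \eqref{eq:scale} gives \eqref{eq:thin}. These two imply the upper bound in \eqref{eq:law} and the finiteness of $\Psi$ for $m>0$.

Every competitor satisfies $\int_H\sigma\be\,d\cH^n=\theta\be$ on almost every hyperplane $H=\{x\cdot\be=z\}$ with $|z|<\ell/2-1$. By Lemma \ref{lem:slice},
\[
w(\theta)\le C\sum_Iw(\theta_I)\le C\int_He\,d\cH^n .
\]
Integration in $z$ gives the lower bound in \eqref{eq:law}.

Testing the equilibrium equation with linear fields gives $\int\sigma\,dx=\theta\ell\,\be\otimes\be$. As $\int\rho^q\le\int\phi$, the Cauchy--Schwarz inequality yields $\theta^2\ell^2/E\le\cF\int\phi$. Hence $\psi(\theta)\ge2|\theta|/\sqrt E$. Conversely, take a uniformly stressed solid circular cylinder of cross-sectional measure $|\theta|/\sqrt E$. Surround it by a solid layer of width $r_f$ and a transition layer of width $1$, and add two joints. This gives $\psi(\theta)\le2|\theta|/\sqrt E+O(|\theta|^{1-1/n})$ for large $|\theta|$.

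Finally, let $\alpha=0$ and let $\psi_1$ correspond to $k_1$. Dilating competitors and correcting their ends by joints, we find $\psi(\theta)=r_f^n\psi_1(\theta/r_f^n)$. The last assertion follows from \eqref{eq:law} for $\psi_1$.
\end{proof}

\section{$\Gamma$-convergence}

We now pass to the limit in \eqref{eq:P}. For a function $\zeta$ on $\R^d$, let $[\zeta]_L$ be the measure $B\mapsto L^{-1}\int_{LB}\zeta\,dx$. We say that $(\phi_L,\sigma_L)\to(\mu,\lambda)$ if $[\phi_L]_L\wsto\mu$ in $\R^d$ and $[\sigma_L]_L\wsto\lambda$ in $\R^d\setminus D$. Define
\[
G_L(\phi,\sigma)=\frac1L\Big(\int\frac{|\sigma|_*^2}{\delta_L1_{L\Omega}+\rho^q}\,dx+\alpha P_\gamma(\phi)\Big)
\]
if $\phi\in\Phi_L$ and $-\dv\sigma=f_L$ in $\R^d\setminus LD$, and $G_L=\infty$ otherwise.

A \emph{rectifiable stress} is a finite measure $\lambda=\theta\,\tau\otimes\tau\,\cH^1\res\Sigma$, where $\Sigma$ is countably $\cH^1$-rectifiable with unit tangent $\tau$. For a function $m\ge0$ on $\Sigma$ we put
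\[
\cE(\lambda,m)=\int_\Sigma\Psi(\theta,m)\,d\cH^1,\qquad W(\lambda)=\int_\Sigma w(\theta)\,d\cH^1 .
\]
Suppose that $\mu$ is a nonnegative measure on $\overline\Omega$ of mass $V$, and that $\lambda$ is a rectifiable stress on $\overline\Omega\setminus D$ with $-\dv\lambda=f$ in $\R^d\setminus D$. We then set
\[
G(\mu,\lambda)=\cE(\lambda,m),\qquad m=\frac{d\mu}{d(\cH^1\res\Sigma)},
\]
and we set $G=\infty$ in all other cases.

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Let $g=0$. As $L\to\infty$, every sequence along which $G_L$ is bounded has a convergent subsequence, and $G_L$ $\Gamma$-converges to $G$.
\end{theorem}

Two lemmas precede the proof. The first one carries many small loads at once. Fix a constant $C_0$. A \emph{packet} of strength $\theta\in(0,1]$ on a cube $Q$ of side $h\ge s(\theta)$ is a balanced load $b$ such that
\[
|\langle b,u\rangle|\le C_0\,\theta\sum_{x\in X}\|u\|_{x,s(\theta)}
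\]
for some set $X\subset Q$ of at most $24$ points. We write $\widehat Q$ for the $5r_0s(\theta)$-neighborhood of $Q$.

\begin{lemma}[Frames]\label{lem:frame}
Let $b_i$ be countably many packets of strengths $\theta_i$ on cubes $Q^i$ of sides $h_i$, all lying in a bounded set. Assume that $\sum_i\theta_i^ah_i<\infty$ and $\sum_iA(\theta_i)^21_{\widehat Q^i}\le C_0$. Then $\sum_ib_i$ is carried by a structure vanishing outside $\bigcup_i\widehat Q^i$, with
\[
\cF^+\le C\sum_i\theta_i^ah_i .
\]
The constant depends only on $C_0$ and on the parameters of the method.
\end{lemma}

\begin{proof}
Consider first one packet. Add the vertices of $Q$ to $X$, and let $T$ be the $3s$-neighborhood of all segments with endpoints in $X$. We claim that for every smooth $u$ there is a rigid motion $R$ with
\begin{equation}\label{eq:korn}
\max_{x\in X}\|u-R\|_{x,s}\le C(h/s^n)^{1/2}\|\varepsilon(u)\|_{L^2(T)},
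\end{equation}
where $\varepsilon(u)$ is the symmetric gradient. By scaling we may take $s=1\le h$. Put $M=h^{1/2}\|\varepsilon(u)\|_{L^2(T)}$, and let $v$ be the convolution of $u$ with a radial mollifier supported in the unit ball. Second derivatives of $v$ are combinations of first derivatives of $\varepsilon(v)$. Hence $\int_{[x,y]}(|\varepsilon(v)|+|\nabla^2v|)\,d\cH^1\le CM$ for $x,y\in X$, and so
\begin{align}
|(v(y)-v(x))\cdot(y-x)|&\le ChM,\label{eq:a}\\
|v(y)-v(x)-\nabla v(x)(y-x)|&\le ChM.\label{eq:b}
\end{align}
A field on the vertices of a cube for which all left-hand sides in \eqref{eq:a} vanish is rigid. After subtracting a rigid motion, we thus have $|v|\le CM$ at the vertices. Now fix $x\in X$ and let $y$ run over the vertices. Taking differences along edges, we obtain $|v(x)|\le CM$ from \eqref{eq:a}, and then $|\nabla v(x)|\le CM$ from \eqref{eq:b}. Korn's inequality on $B(x,3)$ gives \eqref{eq:korn}.

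By \eqref{eq:korn} and the Riesz theorem, $b_i=-\dv\sigma_i$, where $\sigma_i$ vanishes outside $T_i$ and $\int|\sigma_i|^2\le C\theta_i^2h_i/s(\theta_i)^n$. Write $A_i=A(\theta_i)$ and set
\[
\sigma=\sum_i\sigma_i,\qquad\phi=\Big(\frac1{1+C_0}\sum_i\phi_{T_i}^2\Big)^{1/2}\le1 .
\]
Then $\phi\le\sum_i\phi_{T_i}$ and $|\nabla\phi|^2\le\sum_i|\nabla\phi_{T_i}|^2$, so \eqref{eq:coat} bounds the volume and $P_\gamma$. Moreover, $\rho^2\ge c\sum_iA_i^21_{T_i}$. Since $q\ge2$, this gives $\rho^q\ge c\sum_iA_i^q1_{T_i}$. By the Cauchy--Schwarz inequality and \eqref{eq:As},
\[
\int\frac{|\sigma|^2}{\rho^q}\,dx\le C\sum_i\int\frac{|\sigma_i|^2}{A_i^q}\,dx\le C\sum_i\theta_i^ah_i .
\]
The same estimate for tails shows that $\sum_i\sigma_i$ converges in $L^2$.
\end{proof}

Packets will arise as follows. An \emph{atom} of strength $\theta\le1$ at $x$ is a load $b$ with $|\langle b,u\rangle|\le C\theta\|u\|_{x,s(\theta)}$. Let $Q\ni x$ have side at least $s(\theta)$, and let $N_y$ be the multilinear shape functions of its vertices $y$. These reproduce affine fields. Hence the forces $b_y=\langle b,N_y\rangle\in\R^d$ satisfy $|b_y|\le C\theta$, and
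\begin{equation}\label{eq:move}
b-\sum_yb_y\,\omega_{y,s(\theta)}\quad\text{is a packet of strength $\theta$ on $Q$.}
\end{equation}
We refer to this as \emph{moving $b$ to the vertices of $Q$}.

The second lemma concerns the limit problem. A \emph{finite truss} is a rectifiable stress on finitely many closed segments in $\Omega$, with $\theta$ and $m$ constant on each of them. It is \emph{admissible} if $f+\dv\lambda$ is supported in $\operatorname{int}D$. Since two rectifiable sets have the same tangent almost everywhere on their intersection, \eqref{eq:pert} gives
\begin{equation}\label{eq:pert2}
\cE\big(\lambda+\lambda',m+Cw(\theta')\big)^{1/2}\le\cE(\lambda,m)^{1/2}+\big(CW(\lambda')\big)^{1/2}.
\end{equation}
Corrections with small $W$ are thus harmless. The averaging over grids used below comes from the deformation theorem for flat chains \cite{White}, see also \cite{CDMS}.

\begin{lemma}[Finite trusses]\label{lem:finite}
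Let $g=0$ and $G(\mu,\lambda)=\cE(\lambda,m)<\infty$. There are admissible finite trusses $(\lambda_j,m_j)$ on sets $\Sigma_j$ such that $\lambda_j\wsto\lambda$, $m_j\cH^1\res\Sigma_j\wsto m\cH^1\res\Sigma$, and $\limsup_j\cE(\lambda_j,m_j)\le\cE(\lambda,m)$.
\end{lemma}

\begin{proof}
A balanced system of forces of size at most $B$ on the vertices of a cube of side $h$ is carried by its edges and diagonals, with $W\le Chw(B)$. A force $b$ at a point $x$ of the cube can be written as $\sum_yc_y(y-x)$ with $|c_y|\le C|b|/h$. Hence $b\delta_x-\sum_yN_y(x)b\,\delta_y$ is carried by a finite truss with $W\le Chw(|b|)$. This is the cost of moving a point force to the vertices.

\emph{Step 1: contraction.} Transport $\Sigma$ by $x\mapsto tx$, $t<1$, keeping the values of $\theta$ and $m$. Energy and volume are multiplied by $t$. The new stress has compact support in $\Omega$ and carries $f^t=\sum_if_i\delta_{tx_i}$ outside $D'=tD\subset\operatorname{int}D$.

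Fix a face-connected finite family of grid cubes of small side $h_0$ in $\Omega$, which covers neighborhoods of the points $x_i$ and contains a cube in $\operatorname{int}D$. Any forces on the vertices of a cube can be balanced by forces on the vertices of a prescribed face. The edges and diagonals of the family can therefore pass any nodal load to $\operatorname{int}D$, with bar forces depending linearly on that load. Moving $f-f^t$ to the vertices costs $Ch_0$ and leaves nodal forces that vanish as $t\to1$. Since $h_0$ is arbitrary, $f-f^t$ is carried, up to reactions in $\operatorname{int}D$, by finite trusses with $W\to0$ as $t\to1$. By \eqref{eq:pert2} it suffices to approximate the contracted stress, with its own load. We denote these again by $\lambda$ and $f$.

\emph{Step 2: polygons.} By \eqref{eq:law} we have $W(\lambda)<\infty$. Given $\kappa>0$, choose finitely many disjoint compact $C^1$ arcs in $\Omega$, with union $\Gamma$, such that $\int_{\Sigma\setminus\Gamma}(w(\theta)+m)\,d\cH^1<\kappa$. Put $\theta=m=0$ on $\Gamma\setminus\Sigma$. Given $\kappa'>0$, choose step functions $\theta^0,m^0$ on $\Gamma$ such that $(\theta^0,m^0,\Psi(\theta^0,m^0))$ is $\kappa'$-close to $(\theta,m,\Psi(\theta,m))$ in $L^1(\Gamma)$. They can be found by sampling at a random point of each arc of a fine partition. Let $\lambda^0=\theta^0\,\tau\otimes\tau\,\cH^1\res\Gamma$.

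Fix $R\geq1$. For small $h$, replace each arc of constancy by an inscribed polygon with sides comparable to $Rh$, keeping $\theta^0$ and $m^0$. This gives a finite truss $\lambda^h$. Its divergence consists of at most $C'/(Rh)$ forces of size at most $C'$, where $C'$ depends only on $\lambda^0$. As $h\to0$, its stress, volume distribution, and energy converge to those of $(\lambda^0,m^0)$.

\emph{Step 3: equilibrium.} Take a grid of mesh $h$ with a uniformly distributed shift. For every grid cube $Q$ disjoint from $D'$ and every vertex $y$ of $Q$, set
\[
b_{Q,y}=\int_Qd(\lambda-\lambda^h)\,\nabla N_y,\qquad B_Q=\max_y|b_{Q,y}| .
\]
Since $\lambda-\lambda^h$ is symmetric, the forces $b_{Q,y}$ are balanced on each $Q$. We carry them at cost $Chw(B_Q)$. For small $h$ and almost every shift, at each vertex $y\notin\operatorname{int}D$ we have
\[
\sum_{Q\ni y}b_{Q,y}=\langle f+\dv\lambda^h,N_y\rangle,
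\]
where $N_y$ is now the piecewise multilinear hat function. The right-hand side is the nodal load obtained by moving the point forces $f+\dv\lambda^h$ to the vertices, which costs at most $Ch+C'/R$ after enlarging $C'$. Adding both corrections to $\lambda^h$ yields an admissible finite truss. It remains to bound the expectation of $h\sum_Qw(B_Q)$.

Consider first the cubes meeting neither $\Gamma$ nor the polygons. Slicing the rows of $\lambda$, which are rectifiable currents, gives for almost every shift
\[
B_Q\le|f|(Q)+\sum_{x\in(\Sigma\setminus\Gamma)\cap\partial Q}|\theta(x)| .
\]
By subadditivity and the coarea formula, the expected contribution of these cubes is at most $Ch+C\kappa$.

There are at most $C\cH^1(\Gamma)/h$ other cubes, and they shrink to $\Gamma$. On them we split $\lambda-\lambda^h=(\lambda-\lambda^0)+(\lambda^0-\lambda^h)$. The first term contributes at most $C\kappa'+o(1)$ to $h\sum B_Q$. The passage from arcs to polygons moves points by $o(h)$ and changes velocities by $o(1)$, uniformly. A point and its image therefore lie in different cubes with probability $o(1)$. As $h\nabla N_y$ is bounded and $C/h$-Lipschitz on $Q$, the second term contributes $o(1)$ in expectation. By H\"older's inequality, the expected contribution of these cubes to $h\sum w(B_Q)$ is at most $C\cH^1(\Gamma)^{1-a}(\kappa')^a+C\kappa'+o(1)$.

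Choose a shift that is no worse than the average. We conclude by \eqref{eq:pert2}, letting $h\to0$, $R\to\infty$, $\kappa'\to0$, and $\kappa\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
The proof is divided into compactness, the liminf-inequality, and the construction of a recovery sequence. The first two parts use the volume constraint only through the bound $\int\phi_L\le CL$.

\smallskip
\emph{Compactness.} Let $G_L(\phi_L,\sigma_L)$ be bounded. We first remove the Ersatz material. Choose $\epsilon_L>0$ with $\delta_L^{1/q}=o(\epsilon_L)$ and $\epsilon_L=o(L^{-n})$, and a cutoff $\chi$ equal to $1$ near $\overline\Omega$. Replacing $\phi_L$ by $\max\{\phi_L,\epsilon_L\chi(\cdot/L)\}$ adds a volume $o(L)$, and the new structure satisfies
\begin{equation}\label{eq:ersatz}
\cF/L\le(1+o(1))\,G_L+o(1).
\end{equation}
Along a subsequence, $[\phi_L]_L$, $[\sigma_L]_L$, and $[e_L]_L$ converge to measures $\mu$, $\lambda$, and $\nu$. In $\R^d\setminus D$ we have $|\lambda|\le\nu$ and $-\dv\lambda=f$, and $\lambda$ vanishes outside $\overline\Omega$. We show that $\lambda$ is rectifiable.

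Let $x\notin D\cup\{x_1,\dots,x_N\}$ and let $h$ be small. Let $S_L(t)$ be the sum of the integrals of $e_L$ over the faces of $LQ_t(x)$, each enlarged by a margin $2$ within its hyperplane. For large $L$ we have $\int_h^{2h}S_L\,dt\le C[e_L]_L(Q_{3h}(x))$. By Fatou's lemma there is $t\in(h,2h)$ such that $\nu(\partial Q_t(x))=0$, Lemma \ref{lem:slice} and the divergence theorem apply on the faces, and
\[
\liminf_LS_L(t)\le C\,\Theta(4h),\qquad\text{where }\Theta(h)=\nu(Q_h(x))/h .
\]
Lemma \ref{lem:slice} bounds the integral of $|\sigma_L|$ over the faces by $C\sum\theta_I\le CS_L(t)^{1/a}$. Since $\sigma_L$ is divergence free in the cube,
\[
[\sigma_L]_L(Q_t(x))=\frac1L\int_{\partial LQ_t(x)}\sigma_L\bn\otimes(y-Lx)\,d\cH^n(y),
\]
where $\bn$ is the outer normal. Therefore $|\lambda(Q_t(x))|\le Ch\,\Theta(4h)^{1/a}$.

By differentiation of measures, for $|\lambda|$-a.e.\ $x$ there is $c_x>0$ such that $|\lambda(Q_t(x))|\ge c_x\nu(Q_t(x))$ and $\nu(Q_t(x))\ge c_xt^d$ for all small $t$. At such a point, for all small $h$,
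\[
c_xh^n\le\Theta(h)\le C_x\Theta(4h)^{1/a}.
\]
Suppose that $\liminf_{h\to0}\Theta(h)=0$. Since $a<1$, iterating the second inequality from a suitable $h$ makes $\Theta(4^{-j}h)$ decay doubly exponentially in $j$. This contradicts the first inequality. Hence, apart from the load points, $\lambda$ is concentrated where $\nu$ has positive lower $1$-density, and this set is $\sigma$-finite for $\cH^1$.

Smirnov's theorem \cite{Smirnov} states that a finite vector measure whose divergence is a finite measure is a superposition, without cancellation, of curves of finite length. Such a measure vanishes on purely unrectifiable sets and is tangent to every rectifiable set. We apply this to the rows of $\lambda$, multiplied by cutoffs in $\R^d\setminus D$. It follows that $\lambda=v\otimes\tau\,\cH^1\res\Sigma$ with $\Sigma$ rectifiable, and symmetry gives $v=\theta\tau$.

\smallskip
\emph{Liminf-inequality.} We use the blow-up method \cite{FM}. Pass to a subsequence realizing the liminf, and let $\xi$ be the limit of $[p_L]_L$, where $p_L$ is the integrand of $\cF(\phi_L,\sigma_L)$. By \eqref{eq:ersatz} it suffices to show that the density $\bar\xi$ of $\xi$ with respect to $\cH^1\res\Sigma$ is at least $\Psi(\theta,m)$ almost everywhere.

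At $\cH^1$-a.e.\ $x\in\Sigma$, the blow-ups of $\lambda,\mu,\nu,\xi$ are constant multiples of $\cH^1$ on the tangent line. A diagonal argument and a rigid change of coordinates give $\ell_j\to\infty$ and structures $(\phi_j,\sigma_j)$ such that $\dv\sigma_j=0$ in $Q_{3\ell_j}$ and, locally in $\R^d$,
\begin{equation}\label{eq:blow}
\big([\sigma_j]_{\ell_j},[\phi_j]_{\ell_j},[e_j]_{\ell_j},[p_j]_{\ell_j}\big)\wsto\big(\theta\,\be\otimes\be,\,m,\,\bar\nu,\,\bar\xi\big)\,\cH^1\res\R\be .
\end{equation}
Fix $\kappa\in(0,1/4)$. Constants may now depend on $x$, but not on $\kappa$ or $j$.

Define $S_j(t)$ as above for the cube $Q_{t\ell_j}$. Let $S_j'(t)$ be the part of it coming from points at distance at least $\kappa\ell_j/4$ from the axis. By \eqref{eq:blow} and Chebyshev's inequality, we can choose $t_j\in(1,2)$ outside the exceptional null sets with $S_j(t_j)\le C$ and $S_j'(t_j)\to0$. Replacing $\ell_j$ by $\ell=t_j\ell_j$ preserves \eqref{eq:blow}.

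Let $\sigma^0=\sigma_j1_{Q_\ell}$ and $\phi^0=\chi\phi_j$, where the cutoff $\chi$ equals $1$ on $Q_{(1+\kappa)\ell}$, vanishes outside $Q_{(1+2\kappa)\ell}$, and has gradient at most $1$. For large $j$ the density is unchanged on $Q_\ell$, and \eqref{eq:blow} gives
\begin{equation}\label{eq:cut}
\cF(\phi^0,\sigma^0)\le(\bar\xi+C\kappa)\ell,\qquad\int\phi^0\,dx\le(m+C\kappa)\ell .
\end{equation}
Put $z_\pm=\pm\ell\be/2$. To obtain a competitor for $\Psi$, we have to remove the balanced load
\[
b=-\dv\sigma^0-\theta\be(\omega_{z_+}-\omega_{z_-}),\qquad\text{where }-\dv\sigma^0=\sigma_j\bn\,\cH^n\res\partial Q_\ell .
\]
By Lemma \ref{lem:slice} and the bound on $S_j(t_j)$, the load $b$ is a sum of atoms $b_i$ at points of $\partial Q_\ell$, with strengths satisfying $\sum_i\theta_i^a\le C$. Here the pieces with $\theta_I>1$ and the two terms $\omega_{z_\pm}$ count as atoms of strength $1$.

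Move the atoms located in $Q^\pm=Q_{\kappa\ell}(z_\pm)$ to the vertices of $Q^\pm$, and all other atoms to the vertices of $Q_\ell$. For the latter we have $\sum\theta_i^a\le S_j'(t_j)\to0$. The resulting packets \eqref{eq:move} thus satisfy $\sum_i\theta_i^ah_i\le C\kappa\ell+o(\ell)$.

Let $B_y=\sum_ib_{i,y}$ be the total force received by a vertex $y$ of one of the three cubes. We claim that $B_y\to0$. For the vertices of $Q_\ell$ this holds because the atoms outside $Q^\pm$ have vanishing total variation. By \eqref{eq:blow},
\[
\langle b,u(\cdot/\ell)\rangle=\int_{Q_1}\nabla u:d[\sigma_j]_\ell-\theta\be\cdot\big(u(\be/2)-u(-\be/2)\big)+o(1)\to0
\]
for every smooth $u$. Take for $u$ a constant vector times a rescaled shape function of $Q^\pm$, cut off away from $Q^\pm/\ell$. This proves the claim for the remaining vertices.

Let $\theta'=\max_y|B_y|$. The load $\sum_yB_y\omega_{y,s(\theta')}$, omitted if $\theta'=0$, is balanced because $b$ is. It is therefore one more packet, of strength $\theta'\to0$ on $Q_{(1+\kappa)\ell}$. Since $A^2\le w$, Lemma \ref{lem:frame} applies to the whole family of packets. What is left of $b$ at the vertex $y$ is the balanced load
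\[
\sum_ib_{i,y}\,\omega_{y,s(\theta_i)}-B_y\,\omega_{y,s(\theta')} .
\]
The embedding $H^1\subset L^{2d}$ shows that $\omega_{y,s}$ has norm at most $Cs^{-1/2}$ in the dual of $H^1(B(y,1))$ for $s\le1$. By the last inequality in \eqref{eq:As}, the remaining load is bounded in this norm, and a joint carries it at bounded cost.

Altogether, $b$ is carried by a structure $(\phi^1,\sigma^1)$ with $\cF^+\le C\kappa\ell$ and $\supp\sigma^1\subset Q_{(1+2\kappa)\ell}$ for large $j$. Glue $(\phi^0,\sigma^0)$ and $(\phi^1,-\sigma^1)$. By \eqref{eq:glue} and \eqref{eq:cut},
\[
\Psi_{C\kappa}(\theta,m)^{1/2}\le(\bar\xi+C\kappa)^{1/2}+(C\kappa)^{1/2}.
\]
Letting $\kappa\to0$ gives $\Psi(\theta,m)\le\bar\xi$.

\smallskip
\emph{Recovery sequence.} Since the Ersatz material only lowers the energy, it suffices to bound $\cF/L$. Consider first an admissible finite truss of finite energy, subdivided so that its segments meet only at endpoints. Constants may now depend on this truss.

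Fix $\kappa>0$. For a segment $S$ with data $(\theta,m)$, choose a large $\ell$ and a competitor for $\Psi_\kappa(\theta,m)$ with $\cF\le(\Psi(\theta,m)+\kappa)\ell$. Place copies of it along $LS$ with period $(1+2\kappa)\ell$. At both ends leave a gap of length bounded in $L$, long enough for all copies on all segments to have disjoint stress supports. Join consecutive load points, and bridge the end gaps, by standard bars with force $\theta$. For large $\ell$ the standard bars on one segment have disjoint stress supports, and by \eqref{eq:std} their total cost is $\cF^+\le C\kappa L+O(1)$.

For large $L$, the glued structure lies in $L\Omega$ and carries $f_L$ outside $LD$. By \eqref{eq:glue}, $\limsup\cF/L$ exceeds the energy of the truss by at most $C\sqrt\kappa$. The integral of the stress of each piece equals $\theta\,\tau\otimes\tau$ times its length, so $[\sigma_L]_L$ converges to the stress of the truss. By periodicity, $[\phi_L]_L$ converges to a measure on the segments with density at most $m+C\kappa$.

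Now let $G(\mu,\lambda)<\infty$. Lemma \ref{lem:finite} and a diagonal argument give equilibrated structures converging to $(\mu',\lambda)$, with $\mu'\le m\cH^1\res\Sigma\le\mu$ and $\limsup\cF/L\le G(\mu,\lambda)$.

It remains to adjust the volume. An unstressed solid ball of volume $O(L)$ with a unit transition layer has $P_\gamma=O(L^{n/d})=o(L)$. Approximate $\mu-\mu'$ by finite sums of Dirac masses in $\Omega$, and glue in corresponding balls. As $\mu'$ has no atoms, another diagonal argument gives $[\phi_L]_L\wsto\mu$, and in particular $\int\phi_L=VL+o(L)$. If this volume exceeds $VL$, multiply $\phi_L$ by a factor $1-o(1)$ and use \eqref{eq:scale}. If it is smaller, let one more ball grow until the volume is $VL$.
\end{proof}

\begin{corollary}[Convergence of optimal designs]\label{cor}
Let $g=0$. Solutions of \eqref{eq:P}, together with their stresses, converge up to subsequences to minimizers of $G$. The minimal values converge to
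\[
\min G=\inf\Big\{\sum_j\ell_j\Psi(\theta_j,m_j):\ \sum_j\ell_jm_j\le V\Big\}<\infty,
\]
where the infimum runs over admissible finite trusses with bars of lengths $\ell_j$, forces $\theta_j$, and volumes $m_j$ per unit length.
\end{corollary}

\begin{proof}
The grid in Step 1 of Lemma \ref{lem:finite} provides an admissible finite truss, and $\Psi$ is finite for $m>0$. The infimum is hence finite. It is at least $\min G$, because unused volume can be put in a Dirac mass. The reverse inequality follows from Lemma \ref{lem:finite} and \eqref{eq:thin}. The convergence statements follow from Theorem \ref{thm:gamma}.
\end{proof}

\section{Surface tractions and the critical exponent}

A distributed traction has to be collected by infinitely many weak bars. Whether this can be done at finite cost depends on the exponent $a$ in \eqref{eq:w}.

\begin{theorem}[Critical SIMP exponent]\label{thm:traction}
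Let $g\,\cH^n\res\Gamma_{\rm N}\ne0$, and set $q_*=3$ if $\alpha=0$ and $q_*=5$ if $\alpha>0$.
\begin{itemize}
\item[(i)] If $d=2$, or if $d=3$ and $q<q_*$, the conclusions of Theorem \ref{thm:gamma} hold, and the minimal values in \eqref{eq:P} converge to $\min G<\infty$.
\item[(ii)] If $d=3$ and $q\ge q_*$, there is $c>0$ such that the minimal value in \eqref{eq:P} is at least $c\log L$ for large $L$.
\end{itemize}
\end{theorem}

The condition in (i) is equivalent to $\beta:=1-n(1-a)>0$. This is the threshold for irrigating an $n$-dimensional measure in branched transport \cite{Xia,DS}, and the dyadic tree below is modeled on that of \cite{Xia}.

\begin{proof}
We write $g$ also for the measure $g\,\cH^n\res\Gamma_{\rm N}$.

\emph{Case $\beta>0$:} Let $g^i=\sum_y\langle g,N_y\rangle\delta_y$, where $N_y$ are the hat functions of the grid $2^{-i}\mathbb Z^d$. This load consists of at most $C2^{in}$ forces of size at most $C\theta_i$, where $\theta_i=2^{-in}$. Moving the forces of $g^{i+1}$ to the vertices of level $i$ gives $g^i$, at a cost $W\le C2^{in}2^{-i}\theta_i^a=C2^{-i\beta}$. For large $j$, the load $g-g^j$ is hence carried by a rectifiable stress $\lambda_j'$ in $\Omega\setminus D$ with
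\begin{equation}\label{eq:tree1}
W(\lambda_j')\le C2^{-j\beta}.
\end{equation}

The same tree can be built at finite $L$. Spread the forces of level $i$ by the densities $\omega_{Ly,s_i}$, where $s_i=s(\theta_i)$. As $s_{i+1}\le s_i\le Cs_{i+1}$, a force of level $i+1$ is an atom of strength $\theta_i$. The sequence $2^is_i$ increases to infinity. Let $J$ be the last index with $2^{-J}L\ge s_J$, so that $2^{-J}L<2s_J$. By the trace inequality, the traction in a cube of level $J$ with center $x$ acts on $u$ by at most
\[
CL^{-n}s_J^n\|u\|_{x,s_J}\le C\theta_J\|u\|_{x,s_J}.
\]
It is thus an atom of strength $\theta_J$.

Apply \eqref{eq:move} successively from level $J$ to level $j$. Level $i$ produces at most $C2^{in}$ packets of strength $\theta_i$ on cubes of side $2^{-i}L$. The sets $\widehat Q$ of one level have bounded overlap, and $\sum_iA(\theta_i)^2<\infty$, so Lemma \ref{lem:frame} applies. At level $j$, joints replace $\omega_{Ly,s_j}$ by $\omega_{Ly}$. Let $f^j$ be the point load obtained from $f$ by replacing $g$ with $g^j$. We have shown that $f_L-f_L^j$ is carried by a structure $(\phi_L',\sigma_L')$ in $L\Omega$ with
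\begin{equation}\label{eq:tree2}
\cF^+(\phi_L',\sigma_L')\le C2^{-j\beta}L+C_j .
\end{equation}

Let $G_L(\phi_L,\sigma_L)$ be bounded. As before, we use \eqref{eq:ersatz} and extract a limit $(\mu,\lambda)$, which is in equilibrium with $f$. Gluing in $(\phi_L',-\sigma_L')$ gives structures with the point load $f^j$. The first two parts of the proof of Theorem \ref{thm:gamma} yield limits $(\mu^j,\lambda^j)$, where $\lambda^j$ is rectifiable and
\[
\cE(\lambda^j,m^j)^{1/2}\le\liminf_LG_L^{1/2}+C2^{-j\beta/2}.
\]
By \eqref{eq:tree2}, these limits are within $C2^{-j\beta}$ of $(\mu,\lambda)$ in total variation. Hence $\lambda$ is rectifiable, and the densities $(\theta^j,m^j)$ converge almost everywhere on a common rectifiable set. The liminf-inequality follows from Fatou's lemma and the lower semicontinuity of $\Psi$.

Conversely, let $G(\mu,\lambda)<\infty$. The stress $\lambda-\lambda_j'$ carries $f^j$. By \eqref{eq:pert2} and \eqref{eq:tree1}, after adding a volume at most $C2^{-j\beta}$, its energy is at most $G(\mu,\lambda)+o(1)$ as $j\to\infty$. Take a recovery sequence from Theorem \ref{thm:gamma} and glue in $(\phi_L',\sigma_L')$. A diagonal argument in $j$, followed by the same volume adjustment as before, gives a recovery sequence for $(\mu,\lambda)$. Finally, the sum of $\lambda_j'$ and an admissible finite truss for $f^j$ has finite $W$. Therefore $\min G<\infty$ by \eqref{eq:pert} and \eqref{eq:thin}.

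\emph{Case $\beta\le0$:} Here $d=3$ and $a\le1/2$. Let $G_L(\phi,\sigma)<\infty$. After the modification leading to \eqref{eq:ersatz}, we have $L^{-1}\int e\,dx\le C(G_L+1)$. Apply Lemma \ref{lem:slice} to the planes $H_{i,z}=\{y_i=z\}$, and define a measure $\pi$ on $(0,\infty)$ by
\[
\int\zeta\,d\pi=\frac1L\sum_{i=1}^3\int_\R\sum_{I\subset H_{i,z}}\zeta(\theta_I)\,dz .
\]
Then $\int w\,d\pi\le C(G_L+1)$.

Test $g$ with a fixed Lipschitz field on which it does not vanish. This shows that $\sum_Q|g(Q)|\ge2c>0$ for every grid of small mesh $h\le h_0$. Let also $h\ge1/L$. Since $|g|(Q)\le Ch^2$, discarding the boundedly many cubes within distance $h$ of a point load leaves a sum at least $c$, provided $h_0$ is small. For almost every shift of the grid, equilibrium of each remaining cube meeting $\Gamma_{\rm N}$ gives
\[
|g(Q)|\le\min\Big\{Ch^2,\int_{\partial LQ}|\sigma|\,d\cH^2\Big\}\le C\sum_{I\cap\partial LQ\ne\emptyset}\min\{\theta_I,h^2\}.
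\]
The last sum runs over the squares $I$ in the planes of the faces of $LQ$. Each $I$ has side at most $1\le hL$, and so meets a bounded number of cubes. Summing over $Q$ and averaging over shifts, we get
\[
c\le\frac Ch\int\min\{\theta,h^2\}\,d\pi(\theta).
\]
Now sum over all dyadic $h\in[1/L,h_0]$. Since $a\le1/2$,
\[
\sum_h\frac{\min\{\theta,h^2\}}h\le C\min\{\sqrt\theta,1\}\le Cw(\theta).
\]
Hence $\log L\le C(G_L+1)$ for large $L$, which proves (ii).
\end{proof}

\end{document}
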